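\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\la}{\leftarrow}
\newcommand{\nf}{\mathit{not}\,}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\HT}{\mathcal{HT}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\SP}{\mathcal{SP}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Der}{\mathit{Der}}
\newcommand{\Cyc}{\mathit{Cyc}}
\newcommand{\Hid}{\mathit{Hid}}
\newcommand{\Cons}{\mathit{Cons}}
\newcommand{\Viol}{\mathit{Viol}}
\newcommand{\fgt}{\mathsf{f}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\TM}{\mathcal{M}}

\title{A Syntactic Operator and a Dichotomy for Strongly Persistent
Forgetting of Predicates over Finite Domains}
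\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Strong persistence} requires that forgetting preserve the answer sets of a
program, up to the forgotten atoms, whatever rules over the remaining language are
added. For propositional programs, there are syntactic operators that achieve this
whenever it can be achieved. We ask when such an operator exists for forgetting
\emph{predicates} from programs with variables.

We consider safe function-free extended programs over finite domains, and allow
first-order tests in the rule bodies of the result. We answer the question for every
\emph{hereditary} class of programs, that is, every class that restricts only the
occurrences of the forgotten predicates and is closed under a few elementary rewriting
steps. We define a decidable condition, \emph{tameness}, and a syntactic operator for
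tame programs that satisfies strong persistence whenever this is possible. On a
hereditary class with a member that is not tame, no algorithm does so, even if an
ordinary program is promised to exist as a result and any first-order sentence is
accepted as output. We also determine the hereditary classes on which strong
persistence is always possible.
\end{abstract}

\section{Introduction}

Forgetting removes part of the vocabulary of a program while keeping what the program
says about the rest. In Answer Set Programming (ASP), the accepted standard for this
operation is \emph{strong persistence} \citep{KA14,GKL23}: the result should behave like
the original program in every context that avoids the forgotten atoms. The
propositional theory is well developed. A criterion $\Omega$ identifies the instances
for which strong persistence is impossible \citep{GKL16}. \citet{BGKL19} gave a syntactic
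operator that forgets one atom and is strongly persistent in all other cases, and
\citet{Ber22} extended this to sets of atoms. These operators can be applied without
testing $\Omega$, and they rewrite only the rules that mention what is forgotten.

Programs are, however, written with variables, and their auxiliary concepts are
predicates. Forgetting from a grounding gives a different program for each domain,
whereas one wants a single program that can replace the original. \citet{BGKL19} left
this problem open. It raises three new difficulties.
\begin{itemize}
\item Negating a defined predicate introduces a quantifier, so ordinary rules cannot
express even very simple results.
\item A recursive predicate can pass information along paths of any length, so no
finite unfolding need capture it.
\item Self-cycles, i.e., choices such as $q(x)\la d(x),\nf\nf q(x)$, can do the same
without any other recursion. One choice may exclude a second, which leaves an atom in
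need of support, which forces a third choice, and so on.
\end{itemize}
We meet the first difficulty by allowing first-order tests in rule bodies. Our main
result says that, on the classes considered here, the other two are the only obstacles
to the existence of an operator.

We work with safe function-free programs, including disjunction and double negation,
over finite domains. A program is \emph{tame} if the paths of the two kinds above have
bounded length. A class is \emph{hereditary} if it restricts only the occurrences of the
forgotten predicates, admits rules with a single such occurrence, and is closed under
deleting, shifting, unfolding and a limited form of resolution (Def.~\ref{def:closure}).
We prove the following.
\begin{itemize}
\item Tameness is decidable. It covers the forgetting of any set of propositional
atoms, all non-recursive non-disjunctive definitions, and a range of programs with
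choices, constraints, disjunction and recursion.
\item There is a syntactic operator for tame programs. It returns one program with
tests, which is strongly persistent on every finite domain on which strong persistence
is possible, and loses no answer set on the others.
\item On a hereditary class with a member that is not tame, no algorithm achieves strong
persistence whenever it is possible. This remains true on the instances that do have an
ordinary program as a result, so the obstacle is one of computability as well as of
expressiveness.
\end{itemize}
Hence the tame programs form the greatest hereditary class to which the guarantee of
\citet{BGKL19} can be extended. The main technical step is Thm.~\ref{thm:game}: for a
tame program, whether the forgotten predicates have a stable interpretation is settled
by a number of questions that does not depend on the domain.

Sec.~\ref{sec:prelim} fixes the notation. Sec.~\ref{sec:tame} introduces tameness,
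Sec.~\ref{sec:op} defines the operator, and Sec.~\ref{sec:props} states its properties
and limits. Related work is discussed in Sec.~\ref{sec:related}, and
Sec.~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We fix a countably infinite set of constants. Terms are constants or variables. A
\emph{literal over} an atom $a$ is $a$, $\nf a$ or $\nf\nf a$, where $\nf\nf\nf$
simplifies to $\nf$. A \emph{rule} $r$ has the form $H(r)\la B(r)$. Its head $H(r)$ is a
finite set of atoms, read disjunctively. Its body $B(r)$ is a finite set of literals and
comparisons $s=t$, $s\neq t$, and $B^+(r)$ is the set of unnegated atoms in $B(r)$. When
counting the literals of a rule, we include its head atoms. An (ordinary) \emph{program}
is a finite set of \emph{safe} rules, meaning that each variable of $r$ occurs in
$B^+(r)$. A \emph{domain} for $P$ is a finite non-empty set $D$ of constants that includes
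those of $P$. The grounding $P_D$ consists of the instances over $D$ whose comparisons
are true, with the comparisons removed.

For a ground program $\Pi$ and a set $Y$ of atoms, the \emph{reduct} $\Pi^Y$ contains
$H(r)\la B^+(r)$ for each $r\in\Pi$ whose negated literals are true in $Y$. A pair
$\tuple{X,Y}$ with $X\subseteq Y$ is an \emph{HT-model} of $\Pi$ if $Y\models\Pi$ and
$X\models\Pi^Y$. The set $Y$ is an \emph{answer set} if this holds for $X=Y$ and for no
other $X$. We write $\HT(\Pi)$ and $\AS(\Pi)$ for the sets of HT-models and answer sets.
If $\Pi$ is non-disjunctive, an atom is \emph{supported} in $Y$ if it heads a rule whose
body is true in $Y$, and a \emph{supported model} is a model whose atoms are all
supported. A \emph{positive cycle} is a cycle in the graph with edges from $H(r)$ to
$B^+(r)$, for $r\in\Pi$.

In a \emph{program with tests}, a body may also contain $[\varphi]$, where $\varphi$ is a
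first-order formula with equality whose free variables occur in the positive body. A test
is treated like a negated literal: it is evaluated classically in $Y$, with quantifiers
ranging over $D$. It thus corresponds to $\neg\neg\varphi$ in the stable model semantics of
first-order sentences \citep{FLL11}. We also allow such sentences as results, and ground
them by expanding quantifiers over $D$. Each of these groundings has the HT-models of an
ordinary ground program \citep{CF07}.

An \emph{instance} is a pair $\tuple{P,V}$ of a program and a finite set of predicates to
be forgotten. Atoms and literals with a predicate in $V$ are \emph{hidden}; the others
are \emph{visible}. The subscript $\parallel V$ removes all hidden atoms.

\begin{definition}
Let $Q$ be a program, a program with tests, or a first-order sentence, with no predicate
from $V$ and no constant outside $P$. It is \emph{strongly persistent on $D$} for
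$\tuple{P,V}$ if
\[\AS(Q_D\cup R)=\AS(P_D\cup R)_{\parallel V}\]
for all ground programs $R$ over $D$ without hidden atoms. It is a \emph{persistent
result} if this holds on every domain $D$. An algorithm \emph{achieves strong persistence
whenever possible} on a class of instances if it outputs a persistent result for every
member that has one.
\end{definition}

Contexts with variables are covered through their groundings. Given $D$, a set $Y$ of
visible atoms and a set $A$ of hidden atoms, let
\begin{align*}
\Rel^Y&=\{A: \tuple{Y\cup A',Y\cup A}\in\HT(P_D)\text{ holds for $A'=A$ and for no }A'\subsetneq A\},\\
R^{Y,A}&=\{X_{\parallel V}:\tuple{X,Y\cup A}\in\HT(P_D)\},\\
\SP(P_D,V)&=\{\tuple{X,Y}:\Rel^Y\neq\emptyset\text{ and }X\in R^{Y,A}\text{ for all }A\in\Rel^Y\}.
\end{align*}
Criterion $\Omega$ \emph{holds on $D$} if, for some $Y$, the family
$\{R^{Y,A}:A\in\Rel^Y\}$ is non-empty and lacks a least element. The set $\SP(P_D,V)$ is the
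one that defines the class $\mathsf{F}_{\mathsf{SP}}$ of operators.

\begin{fact}[\citealp{GKL16,GKLW17}]\label{fact:sp}
If $\Omega$ holds on $D$, then no $Q$ is strongly persistent on $D$. If $Q$ has no hidden
predicates and $\HT(Q_D)=\SP(P_D,V)$, then
$\AS(P_D\cup R)_{\parallel V}\subseteq\AS(Q_D\cup R)$ for all $R$ as above, with equality if
$\Omega$ does not hold on $D$.
\end{fact}

The \emph{hidden part} $h(r)=(H^h(r)\la B^h(r))$ of a rule keeps its hidden head atoms and
body literals. The \emph{visible part} $H^v(r)\la B^v(r)$ keeps everything else. A ground
rule is \emph{active} in $Y$ if $Y$ violates its visible part. For a ground program $\Pi$,
let $\Pi[Y]$ be the set of hidden parts of its rules that are active in $Y$. The definitions
give
\begin{equation}\label{eq:rel}
\Rel^Y=\AS(P_D[Y]).
\end{equation}

\section{A Syntactic Operator for Programs with Variables}

We first identify the instances to which the operator applies, then define it, and finally
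show that it is correct and that its scope cannot be enlarged among hereditary classes.

\subsection{On Syntactic Forgetting with Variables}\label{sec:tame}

Tests are needed even if no rule has more than one hidden literal.

\begin{example}\label{ex:simple}
Consider forgetting $q$ from
\[q(x)\la e(x,y)\qquad s(x)\la q(x)\qquad p(x)\la d(x),\nf q(x).\]
A persistent result is
\[s(x)\la e(x,y)\qquad p(x)\la d(x),[\neg\exists y\,e(x,y)].\]
No ordinary program will do. Taking facts as contexts shows that $\{d(1),e(1,2),s(1)\}$ must
be a model of the result and $\{d(1),s(1)\}$ must not. But a model of an ordinary program
without constants remains a model when the domain is restricted.
\end{example}

Syntactic operators are built from a few rewriting steps, such as those in the derivation
rules of \citet{BGKL19}. We consider classes that are stable under such steps.

\begin{definition}\label{def:closure}
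The \emph{skeleton} $S(P,V)$ is the set of all $h(r)$ with $r\in P_D$ for some domain $D$.
The \emph{closure} $G=G(P,V)$ is the least set of ground rules over hidden atoms that
contains the skeleton and all rules with at most one literal, and is closed under the
following steps.
\begin{description}
\item[Deleting.] Remove a head atom or a body literal.
\item[Shifting.] From a head with at least two atoms, remove an atom $b$, and add $\nf b$ to
the body.
\item[Unfolding.] If $G$ contains $b\la\ell$ and $\ell$ is not over $b$, replace a body literal
$b$, $\nf b$ or $\nf\nf b$ by $\ell$, $\nf\ell$ or $\nf\nf\ell$, respectively.
\item[Resolving.] Call $b$ \emph{cyclic} if $G$ contains $b\la b$. From $r,r'$ and a cyclic
$b\in B^+(r)\cap H(r')$, form the \emph{resolvent on $b$},
\[H(r)\cup(H(r')\setminus\{b\})\la(B(r)\setminus\{b\})\cup B(r').\]
\end{description}
Let $\mathcal{K}(P,V)$ be the class of instances $\tuple{P',V}$ with
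$S(P',V)\subseteq G(P,V)$. A class is \emph{hereditary} if it includes $\mathcal{K}(P,V)$ for
each of its members $\tuple{P,V}$.
\end{definition}

These steps need not preserve the meaning of a program. They only describe which rules a
class admits. The set $G$ is invariant under \emph{renamings}, by which we mean permutations
of the constants that fix the set $C$ of constants occurring in rules of $P$ with hidden
literals. By deleting and unfolding, every atom on a positive cycle of $G$ is cyclic. We call
a hidden ground atom $q$ a \emph{choice} if $G$ contains the self-cycle $q\la\nf\nf q$.

\begin{definition}\label{def:tame}
The \emph{dependency graph} has the hidden ground atoms as vertices, and an edge from $b$ to $a$
if $G$ contains $a\la\ell$ with $\ell$ over $b$.

The \emph{chain graph} has vertices $(q,0)$ and $(q,1)$ for each choice $q$, and a
\emph{junction} $(g,*)$ for each hidden ground atom $g$. Below, $\ell$ is a literal over $q$,
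evaluated with $q$ set to $v\in\{0,1\}$, and $\ell'$ is a literal over $q'$, evaluated with
$q'$ set to $v'\in\{0,1\}$. There is an edge
\begin{itemize}
\item from $(q,v)$ to $(q',v')$ if $G$ contains $\la\ell,\ell'$ with $\ell$ true and $\ell'$ false;
\item from $(q,v)$ to $(g,*)$ if $G$ contains $g\la\ell$ with $\ell$ false;
\item from $(g,*)$ to $(q',v')$ if $G$ contains $g\la\ell'$ with $\ell'$ true.
\end{itemize}
A path is \emph{simple} if its atoms are pairwise distinct, and its \emph{length} is its number
of vertices. The instance is \emph{tame} if some $d\geq1$ bounds the length of the simple paths
in both graphs.
\end{definition}

An edge of the first kind says that one choice can force another through a constraint. A
junction says that a choice can remove one support of $g$, so that another choice has to supply
it.

\begin{example}\label{ex:jobs}
Let $V=\{\pr{asg},\pr{done},\pr{quick}\}$, and let $P$ assign exactly one machine to each job:
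\begin{align*}
\pr{asg}(x,y)&\la\pr{can}(x,y),\nf\nf\pr{asg}(x,y) & &\la\pr{asg}(x,y),\pr{asg}(x,y'),y\neq y'\\
\pr{done}(x)&\la\pr{asg}(x,y) & &\la\pr{job}(x),\nf\pr{done}(x)\\
\pr{quick}(x)&\la\pr{asg}(x,y),\pr{fast}(y) & \pr{late}(x)&\la\pr{job}(x),\nf\pr{quick}(x).
\end{align*}
A path in the chain graph stays with one job, and needs a new junction each time it passes
from value $0$ to value $1$. A job offers only two such junctions, so the instance is tame.
Now add $\la\pr{asg}(x,y),\pr{asg}(x',y),x\neq x'$. The instance is no longer tame, because of
the path
\[(\pr{asg}(1,1),1),\ (\pr{asg}(2,1),0),\ (\pr{done}(2),*),\ (\pr{asg}(2,2),1),\ (\pr{asg}(3,2),0),\ \dots\]
\end{example}

\begin{example}
An instance is tame if all hidden predicates have arity $0$. It is also tame if no head has two
hidden atoms and there is no recursion among the hidden predicates. The hidden part
$q(x,y)\la q(y,x)$ is tame, whereas $q(x)\la q(y)$ is not. The guess
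$\pr{in}(x)\vee\pr{out}(x)$ is tame together with $\la\pr{in}(x),\pr{in}(y)$, but not if
$\la\pr{out}(x),\pr{out}(y)$ is present as well.
\end{example}

Although both graphs are infinite in general, the condition is effective.

\begin{proposition}\label{prop:decide}
It is decidable whether an instance is tame. If it is, a bound $d$ can be computed.
\end{proposition}

\subsection{The Forgetting Operator}\label{sec:op}

Fix a tame instance $\tuple{P,V}$. Let $P^1$ consist of its rules with hidden literals, and
$P^0$ of the others. Compute $d$ from $P^1$, let $w\geq2$ bound the number of hidden literals
in a rule, and put
\[m=(w+1)^{2d(d+1)},\qquad k=6(d+1)^2(mw)^{d+1}.\]
The operator removes positive hidden body atoms by resolution. It then replaces the remaining
hidden literals by a test stating that they are compatible with some $A\in\Rel^Y$.

Let $\Hid$ be the set of hidden ground atoms and $\Cyc$ the set of cyclic ones. For
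$W\in\{\Hid,\Cyc\}$, consider the ground rules that have no positive body atom in $W$ and are
derivable from at most $m$ ground instances of rules of $P^1$ by forming resolvents on atoms of
$W$. Up to renaming there are finitely many, and they can be listed effectively (cyclicity is
decidable by Lemma~\ref{lem:weight}). In each listed rule, replace the constants outside $C$ by
variables, and add comparisons stating that these variables differ from each other and from the
members of $C$. We call the resulting program $\Der(W)$.

By safety and induction on derivations, every constant outside $C$ that a derivation uses occurs
in the positive body of its conclusion. So $\Der(W)$ is safe, and $\Der(W)_D$ consists exactly of
the rules derivable in this way from $P^1_D$.

Let $N$ be obtained from $\Der(\Cyc)$ as follows. Each rule with several hidden head atoms is
replaced by one rule for each of them, in which the other hidden head atoms are shifted to the
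body.

\begin{proposition}\label{prop:supported}
Let $\tuple{P,V}$ be tame. For all $D$ and $Y$, the program $N_D[Y]$ is a non-disjunctive
subset of $G$ without positive cycles, with at most $mw$ literals per rule. Its supported models
are the answer sets of $P^1_D[Y]$.
\end{proposition}

It remains to express the existence of a supported model. In a set $L$ of assumed literals, we
identify $\nf\nf a$ with $a$, and $\bar\ell$ denotes the complement of $\ell$. For a rule $r$,
let $\Viol(r)=B^h(r)\cup\{\nf a:a\in H^h(r)\}$.

\begin{definition}\label{def:game}
Let $\Pi$ be a non-disjunctive program over a finite set $U$ of hidden ground atoms. A set $L$ of
literals over $U$ is \emph{$0$-consistent} for $\Pi$ if it contains no complementary pair and
includes no $\Viol(r)$ with $r\in\Pi$. It is \emph{$(j+1)$-consistent} if it is $0$-consistent
and, for every $a\in U$,
\begin{itemize}
\item $L\cup\{\nf a\}$ is $j$-consistent, or
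\item $L\cup\{a\}\cup B$ is $j$-consistent for some rule $a\la B$ of $\Pi$.
\end{itemize}
\end{definition}

Thus $L$ is $j$-consistent if one can answer $j$ successive questions about atoms without visible
contradiction, giving a supporting rule with each positive answer.

\begin{theorem}\label{thm:game}
Let $G$ be the closure of a tame instance with bound $d$. Let $\Pi\subseteq G$ be finite,
non-disjunctive and without positive cycles, with at most $u\geq2$ literals per rule. Then $L$ is
satisfied by a supported model of $\Pi$ if and only if $L$ is $6(d+1)^2u^{d+1}$-consistent for
$\Pi$.
\end{theorem}

Def.~\ref{def:game} translates directly into first-order logic. For $r\in N$, let $\bar x$ be its
variables, renamed apart at each use, and let $\pr{act}_r$ be the classical negation of its visible
part. For a list $L$ of hidden literals, possibly with variables, let $\pr{mem}(\ell,L)$ be the
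quantifier-free equality formula stating that $\ell$ coincides with a member of $L$. Define
\begin{align*}
\Cons_0(L)={}&\bigwedge_{\ell\in L}\neg\pr{mem}(\bar\ell,L)\ \wedge\
 \bigwedge_{r\in N}\neg\exists\bar x\Big(\pr{act}_r\wedge\bigwedge_{\ell\in\Viol(r)}\pr{mem}(\ell,L)\Big),\\
\Cons_{j+1}(L)={}&\Cons_0(L)\wedge\bigwedge_{q\in V}\forall\bar y\Big(\Cons_j(L,\nf q(\bar y))\ \vee\\
 &\qquad\bigvee_{r\in N,\ H^h(r)=\{q(\bar t)\}}\exists\bar x\big(\pr{act}_r\wedge\bar t=\bar y\wedge
 \Cons_j(L,q(\bar y),B^h(r))\big)\Big).
\end{align*}
These formulas contain no hidden predicate. By induction on $j$, a ground $L$ is $j$-consistent for
$N_D[Y]$, over all hidden atoms on $D$, exactly when $Y\models\Cons_j(L)$.

\begin{definition}[Forgetting $V$ from $P$]\label{def:op}
For a tame instance, $\fgt(P,V)$ consists of
\begin{enumerate}
\item the rules of $P^0$;
\item the constraint $\la[\neg\Cons_k(\emptyset)]$;
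\item for each $r\in\Der(\Hid)$, the rule $H^v(r)\la B^v(r),[\Cons_k(\Viol(r))]$.
\end{enumerate}
\end{definition}

\begin{example}
For the tame instance of Ex.~\ref{ex:jobs}, the result has, on every domain, the same HT-models as
\begin{align*}
&\la\pr{job}(x),[\neg\exists y\,(\pr{can}(x,y)\wedge(\pr{fast}(y)\vee\pr{late}(x)))]\\
\pr{late}(x)&\la\pr{job}(x),\nf\nf\pr{late}(x),[\exists y\,(\pr{can}(x,y)\wedge\neg\pr{fast}(y))].
\end{align*}
The hidden choice of a machine has become a visible choice of being late. Here $\Omega$ never
holds: the least $R^{Y,A}$ is obtained by giving a slow machine to every late job that can use one.
\end{example}

\subsection{Properties}\label{sec:props}

On every domain, the operator agrees with the class $\mathsf{F}_{\mathsf{SP}}$.

\begin{theorem}\label{thm:ht}
For a tame instance $\tuple{P,V}$, the program with tests $\fgt(P,V)$ is computable and contains no
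predicate from $V$. For every domain $D$,
\[\HT(\fgt(P,V)_D)=\SP(P_D,V).\]
\end{theorem}

The guarantees known from the propositional case follow.

\begin{theorem}\label{thm:sp}
Let $\tuple{P,V}$ be tame.
\begin{enumerate}
\item $\fgt(P,V)$ is strongly persistent on every domain on which $\Omega$ does not hold. In
particular, it is a persistent result if there is one.
\item $\AS(P_D\cup R)_{\parallel V}\subseteq\AS(\fgt(P,V)_D\cup R)$ for every domain $D$ and every
ground program $R$ over $D$ without hidden atoms.
\item $\fgt(P\cup R,V)=\fgt(P,V)\cup R$ for every program $R$ without hidden predicates.
\end{enumerate}
\end{theorem}

We turn to the converse.

\begin{theorem}\label{thm:wild}
Let $\tuple{P,V}$ be an instance that is not tame.
\begin{enumerate}
\item No algorithm outputs a persistent result, even in the form of a first-order sentence, for every
instance in $\mathcal{K}(P,V)$ that has an ordinary program as a persistent result.
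\item It is undecidable whether an instance in $\mathcal{K}(P,V)$ has a persistent result.
\end{enumerate}
Both statements hold already for instances for which $\Omega$ holds on no domain.
\end{theorem}

This is a statement about classes. A particular instance may have a persistent result without being
tame, and by the second item no decidable condition identifies all such instances. For hereditary
classes we obtain a complete classification, which is our main result.

\begin{theorem}\label{thm:main}
Let $\mathcal{K}$ be a hereditary class of instances.
\begin{enumerate}
\item Some algorithm achieves strong persistence whenever possible on $\mathcal{K}$ if and only if all
members of $\mathcal{K}$ are tame. The tame instances themselves form a hereditary class.
\item Every member of $\mathcal{K}$ has a persistent result if and only if all members of
$\mathcal{K}$ are tame and have no choices.
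\end{enumerate}
\end{theorem}

If $V$ is a single propositional atom $q$, every instance is tame, and $q$ is a choice exactly when
the skeleton has a rule with $q$ in its head and $\nf\nf q$ in its body. The second item thus extends
the condition of having no self-cycle, from the $q$-forgettable programs of \citet{BGKL19}, to sets of
predicates.

\section{Related Work}\label{sec:related}

The closest work is that of \citet{BGKL19} and \citet{Ber22}, whose operators compute
$\mathsf{F}_{\mathsf{SP}}$ for propositional programs. The special role of self-cycles goes back to
\citet{KA14}. Extending the target language in order to forget is the idea behind the forks of
\citet{Agu19}. Forks overcome $\Omega$, which tests do not, since a test adds no expressive power on a
fixed domain. \citet{Wer26} constructs uniform interpolants in propositional HT logic, and
\citet{HW24} use first-order Craig interpolation to synthesize strongly equivalent programs over a given
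vocabulary. These two works concern HT-consequence and definability rather than strong persistence.

In the presence of variables, \citet{WWZ18} study forgetting for existential rules under query
answering. They relate expressibility to boundedness, prove it undecidable, and give a decidable
fragment. Their setting has no default negation. In ASP verification, \citet{FLLS20} handle private
predicates in tight programs without private recursion, a condition that excludes private choice rules.
Tameness admits such rules, as Ex.~\ref{ex:jobs} shows.

In classical logic, forgetting a predicate is second-order quantifier elimination \citep{LR94,GSS08},
and \citet{Con06} characterizes syntactically when one such procedure succeeds. Classical clauses
correspond to hidden parts that consist of free choices and constraints. Under answer set semantics, one
must also account for support, which is a disjunction of unbounded length, for minimality, and for the
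non-total HT-models. Our classification is similar in spirit to those of first-order definable
constraint satisfaction problems \citep{LLT07,DW26}. Those problems are monotone in their input, whereas
an added rule may either create or destroy an answer set.

Several of our tools are borrowed. Resolving positive body atoms is partial evaluation \citep{BD99}, and
shifting is due to \citet{GLPT91}. Treating atoms outside positive cycles as doubly negated follows
\citet{FLLP09}. Lemma~\ref{lem:short} rests on the completeness argument for regular connection tableaux
\citep{LS01}, which also suggested the invariant in the proof of Thm.~\ref{thm:game}. The lower bound
combines the usual grid encoding of computations with an Ehrenfeucht--Fra\"iss\'e game \citep{Lib04}.
That equivalent universal sentences may exist without being computable is familiar from finite model
theory \citep{CF21}.

\section{Conclusions}\label{sec:concl}

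For safe function-free programs over finite domains, we determined the hereditary classes on which
predicates can be forgotten effectively, with strong persistence whenever it is possible. They are the
classes of tame instances. Tameness is decidable, and one syntactic operator, whose results use
first-order tests, serves all tame instances. It leaves unrelated rules untouched and requires no check of
$\Omega$.

Our bounds were chosen to simplify the proofs, and the tests they produce are very large. Finding small
tests, and the complexity of deciding tameness, remain open. So do the corresponding classifications for
infinite domains and for classes with fewer closure properties.

\begin{thebibliography}{99}\small
\bibitem[Aguado et~al.(2019)]{Agu19} F.~Aguado, P.~Cabalar, J.~Fandinno, D.~Pearce, G.~P\'erez and
C.~Vidal. Forgetting auxiliary atoms in forks. \emph{Artif.\ Intell.} 275, 2019.
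\bibitem[Berthold(2022)]{Ber22} M.~Berthold. On syntactic forgetting with strong persistence. In
\emph{KR}, 2022.
\bibitem[Berthold et~al.(2019)]{BGKL19} M.~Berthold, R.~Gon\c{c}alves, M.~Knorr and J.~Leite. A syntactic
operator for forgetting that satisfies strong persistence. \emph{TPLP} 19, 2019. arXiv:1907.12501.
\bibitem[Brass and Dix(1999)]{BD99} S.~Brass and J.~Dix. Semantics of (disjunctive) logic programs based
on partial evaluation. \emph{J.\ Log.\ Program.} 40, 1999.
\bibitem[Cabalar and Ferraris(2007)]{CF07} P.~Cabalar and P.~Ferraris. Propositional theories are strongly
equivalent to logic programs. \emph{TPLP} 7, 2007.
\bibitem[Chen and Flum(2021)]{CF21} Y.~Chen and J.~Flum. Forbidden induced subgraphs and the
{\L}o\'s--Tarski theorem. In \emph{LICS}, 2021.
\bibitem[Conradie(2006)]{Con06} W.~Conradie. On the strength and scope of DLS. \emph{J.\ Appl.\
Non-Class.\ Log.} 16, 2006.
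\bibitem[Dorochko and Wrona(2026)]{DW26} L.~Dorochko and M.~Wrona. Constraint satisfaction problems over
finitely bounded homogeneous structures: a dichotomy between FO and L-hard. arXiv:2601.22691, 2026.
\bibitem[Erdem and Lifschitz(2003)]{EL03} E.~Erdem and V.~Lifschitz. Tight logic programs. \emph{TPLP} 3,
2003.
\bibitem[Fandinno et~al.(2020)]{FLLS20} J.~Fandinno, V.~Lifschitz, P.~L\"uhne and T.~Schaub. Verifying
tight logic programs with anthem and Vampire. \emph{TPLP} 20, 2020.
\bibitem[Ferraris et~al.(2011)]{FLL11} P.~Ferraris, J.~Lee and V.~Lifschitz. Stable models and
circumscription. \emph{Artif.\ Intell.} 175, 2011.
\bibitem[Ferraris et~al.(2009)]{FLLP09} P.~Ferraris, J.~Lee, V.~Lifschitz and R.~Palla. Symmetric splitting
in the general theory of stable models. In \emph{IJCAI}, 2009.
\bibitem[Gabbay et~al.(2008)]{GSS08} D.~Gabbay, R.~Schmidt and A.~Sza{\l}as. \emph{Second-Order Quantifier
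Elimination}. College Publications, 2008.
\bibitem[Gelfond et~al.(1991)]{GLPT91} M.~Gelfond, V.~Lifschitz, H.~Przymusi\'nska and M.~Truszczy\'nski.
Disjunctive defaults. In \emph{KR}, 1991.
\bibitem[Gon\c{c}alves et~al.(2016)]{GKL16} R.~Gon\c{c}alves, M.~Knorr and J.~Leite. You can't always
forget what you want: on the limits of forgetting in answer set programming. In \emph{ECAI}, 2016.
\bibitem[Gon\c{c}alves et~al.(2023)]{GKL23} R.~Gon\c{c}alves, M.~Knorr and J.~Leite. Forgetting in answer
set programming -- a survey. \emph{TPLP} 23, 2023.
\bibitem[Gon\c{c}alves et~al.(2017)]{GKLW17} R.~Gon\c{c}alves, M.~Knorr, J.~Leite and S.~Woltran. When you
must forget: beyond strong persistence when forgetting in answer set programming. \emph{TPLP} 17, 2017.
\bibitem[Heuer and Wernhard(2024)]{HW24} J.~Heuer and C.~Wernhard. Synthesizing strongly equivalent logic
programs: Beth definability for answer set programs via Craig interpolation in first-order logic. In
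\emph{IJCAR}, 2024.
\bibitem[Knorr and Alferes(2014)]{KA14} M.~Knorr and J.~J.~Alferes. Preserving strong equivalence while
forgetting. In \emph{JELIA}, 2014.
\bibitem[Larose et~al.(2007)]{LLT07} B.~Larose, C.~Loten and C.~Tardif. A characterisation of first-order
constraint satisfaction problems. \emph{Log.\ Methods Comput.\ Sci.} 3, 2007.
\bibitem[Letz and Stenz(2001)]{LS01} R.~Letz and G.~Stenz. Model elimination and connection tableau
procedures. In \emph{Handbook of Automated Reasoning}. Elsevier, 2001.
\bibitem[Libkin(2004)]{Lib04} L.~Libkin. \emph{Elements of Finite Model Theory}. Springer, 2004.
\bibitem[Lin and Reiter(1994)]{LR94} F.~Lin and R.~Reiter. Forget it! In \emph{AAAI Fall Symposium on
Relevance}, 1994.
\bibitem[Wang et~al.(2018)]{WWZ18} Z.~Wang, K.~Wang and X.~Zhang. Forgetting and unfolding for existential
rules. In \emph{AAAI}, 2018.
\bibitem[Wernhard(2026)]{Wer26} C.~Wernhard. Interpolation in the logic of here and there.
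arXiv:2612.34236, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

The results are proved in the order in which they were stated. The proofs use three lemmas, which are
given at the end and depend on none of these results.

\begin{proof}[Proof of Proposition~\ref{prop:decide}]
By Lemma~\ref{lem:weight}, the vertices and edges of both graphs are decidable. Let $n$ be the number from
Lemma~\ref{lem:segment}. If either graph has a simple path of length $n$, it has arbitrarily long ones.
Up to renaming, there are finitely many candidates for such a path, so we can check them all. If none is
found, the instance is tame with $d=n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:supported}]
The rules of $N_D[Y]$ arise from at most $m$ rules of the skeleton by resolving on cyclic atoms and
shifting. So they belong to $G$ and have at most $mw$ literals. Their positive body atoms are not cyclic,
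so there is no positive cycle.

Let $\Pi=P^1_D[Y]$, and let $A$ be a set of hidden atoms. Let $J$ consist of the rules of $P^1_D$ that are
active in $Y$ and whose hidden body literals, apart from positive cyclic atoms, are true in $A$. Put
\[\Pi_A=\{H^h(r)\la B^+(r)\cap\Cyc:r\in J\}.\]
We claim that $A\in\AS(\Pi)$ iff $A$ is a minimal model of $\Pi_A$. Clearly $A\models\Pi$ iff
$A\models\Pi_A$, so assume both. Every model $X\subseteq A$ of $\Pi_A$ satisfies $\Pi^A$, which gives one
direction.

For the other, let $X\subsetneq A$ satisfy $\Pi^A$. Consider the graph on $A\setminus X$ with edges from
head atoms to positive body atoms of rules of $\Pi$. Let $Z$ be a strongly connected component with no
outgoing edge. Suppose that $A\setminus Z$ violates the rule of $\Pi_A$ that comes from $r$. Then $B^h(r)$
is true in $A$, so $H^h(r)$ meets $Z$, while it does not meet $X$. As $X\models\Pi^A$, some $b\in B^+(r)$
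lies in $A\setminus X$. By the choice of $Z$, the atom $b$ lies in $Z$ and on a positive cycle. Hence $b$ is
cyclic, and the body of the violated rule is false in $A\setminus Z$, a contradiction. So $A\setminus Z$ is
a smaller model of $\Pi_A$, and the claim follows.

Call a rule of $\Der(\Cyc)_D$ \emph{applicable} if it is active in $Y$ and its hidden body is true in $A$.
Resolving on cyclic atoms keeps all literals mentioned in the definition of $J$. So a derived rule is
applicable iff its premises lie in $J$. By Lemma~\ref{lem:short}, $\Pi_A$ has no model inside a set $M$ iff
some applicable rule has no head atom in $M$.

Now $A$ is a minimal model of $\Pi_A$ iff there is a model inside $A$, but none inside $A\setminus\{a\}$
for any $a\in A$. Equivalently, the head of every applicable rule meets $A$, and for every $a\in A$ the
head of some applicable rule meets $A$ in $a$ alone. This says that $A$ is a supported model of $N_D[Y]$.
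\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
If a supported model satisfies $L$, then answering according to that model shows that $L$ is
$j$-consistent for all $j$. For the converse, we assume that there is no such model and construct a simple
path of length more than $d$ in the chain graph.

\medskip\noindent\emph{Step 1: Conditioning.}
To \emph{ask} an atom is to pass from a $(j+1)$-consistent set to a $j$-consistent extension as in
Def.~\ref{def:game}. This costs one \emph{round}. A program is $j$-consistent if $\emptyset$ is
$j$-consistent for it.

Let $\gamma$ be a set of literals without complementary pairs. The program $\Pi|\gamma$ is obtained by
dropping all rules whose head is true under $\gamma$ or which have a body literal false under $\gamma$, and
then removing the atoms of $\gamma$ from the remaining rules and from $U$. We identify a surviving rule with
its remainder, and keep remainders of different rules apart. The following facts hold for every
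non-disjunctive program with at most $u$ literals per rule.
\begin{enumerate}
\item[(a)] Subsets of $j$-consistent sets are $j$-consistent, and $(j+1)$-consistent sets are
$j$-consistent.
\item[(b)] A $j$-consistent set $L$ remains so when constraints $\la\bar\ell$ with $\ell\in L$ are added.
\item[(c)] If $L$ avoids the atoms of $\gamma$ and $L\cup\gamma$ is $j$-consistent for $\Pi$, then $L$ is
$j$-consistent for $\Pi|\gamma$.
\item[(d)] Let $\delta(\Pi)$ consist of the facts of $\Pi$ and the negations of the atoms that head no
rule. If $L$ is $(j+u)$-consistent, then $L\cup\delta(\Pi)$ is $j$-consistent.
\end{enumerate}
Each follows by induction on $j$, and only the base case of (d) needs comment. A failure of $0$-consistency
of $L\cup\delta(\Pi)$ involves at most $u$ atoms. Ask these atoms, starting from $L$. The answers must agree
with $\delta(\Pi)$, so the same failure occurs in a $0$-consistent set, which is absurd.

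One-literal constraints belong to $G$. By (a) and (b), we may therefore assume that $L=\emptyset$ and that
$\Pi$ has no supported model.

We shall condition repeatedly. Let $\gamma$ be the set of all literals on which we ever condition, and let
$\gamma(\ell)$ be the value that it gives to $\ell$. For atoms $a,b$ of $\gamma$, write $a\Rightarrow b$ if
$\Pi$ has a rule with head $a$ and a body literal $\ell$ over $b$ such that $\gamma(\ell)=\gamma(a)$. Let
$\Rightarrow^*$ be the reflexive transitive closure. Deleting and unfolding along a path without repetitions
gives the following.
\begin{enumerate}
\item[(e)] If $a\Rightarrow^*b$ and $a\neq b$, then $G$ contains a rule $a\la\ell$ with $\ell$ over $b$ and
$\gamma(\ell)=\gamma(a)$. So, within $G$, a body literal over $a$ can be replaced by one over $b$ with the
same value.
\item[(f)] Every atom $q$ on a $\Rightarrow$-cycle is a choice.
\end{enumerate}
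For (f), unfolding around the cycle yields $q\la q$ or $q\la\nf\nf q$. It is the latter, because $\Pi$ has
no positive cycle.

To \emph{propagate} is to replace the current program $\Pi'$ by $\Pi'|\delta(\Pi')$ until $\delta(\Pi')$ is
empty. The outcome is \emph{reduced}: it has no facts, and every atom heads a rule. If an atom $a$ becomes a
fact or loses its last rule in a conditioning step, then $a\Rightarrow b$ for an atom $b$ removed in that
step. Since simple dependency paths have length at most $d$, propagation takes at most $d$ steps. By (c) and
(d), it costs at most $du$ rounds.

\medskip\noindent\emph{Step 2: The invariant.}
A \emph{defect} of a set $A$ of atoms is a rule that $A$ violates, or an atom of $A$ that is not supported in
$A$. We use the following immediate observation.
\begin{enumerate}
\item[(g)] Let $A'$ be a set of atoms of $\Pi'|\beta$, and let $A$ add to it the atoms true in $\beta$. The
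defects of $A$ in $\Pi'$ are those of $A'$ in $\Pi'|\beta$, together with the true atoms of $\beta$ that are
not supported in $A$.
\end{enumerate}
We construct reduced programs $\Pi_i$, sets $A_i$ of atoms, sets $E_i$ of rules and atoms, and elements $e_i$
such that, in $\Pi_i$,
\begin{equation}\label{eq:inv}
\text{no set has all its defects in $E_i$, but $A_i$ has all its defects in $E_i\cup\{e_i\}$.}
\end{equation}
In particular, $e_i$ is a defect of $A_i$.

Obtain $\Pi_1$ from $\Pi$ by propagating. By (g), it has no supported model. Take any set of atoms and add its
defects to the empty set one at a time, until some set has all its defects among those added. Let $e_1$ be the
last element added, $E_1$ the set of earlier ones, and $A_1$ that set of atoms.

\medskip\noindent\emph{Step 3: Phase $i$.}
We ask atoms of $\Pi_i$, starting from the empty set of literals. Once an atom $x$ has received a value, its
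\emph{block} is generated from $x$ by treating each of its atoms $a$ once, as follows.
\begin{itemize}
\item If $a$ is true, ask it, and add to the block the body atoms of the rule given in the answer. This body is
not empty, since $\Pi_i$ is reduced.
\item If $a$ is false, take a rule with head $a$ and ask its body atoms. Some body literal is then false. Add
its atom to the block.
\end{itemize}
When we condition on the values of the block, every atom in it has a $\Rightarrow$-successor in it, and
$x\Rightarrow^*a$ for all its atoms $a$. Each atom adds at most $u-1$ others, and simple dependency paths
have length at most $d$. So the block has at most $u^d$ atoms and costs at most $u^{d+1}$ rounds.

If $e_i$ is an atom, ask it. If it is a rule, ask all its atoms. The answers determine the \emph{type} of the
phase, a \emph{root} $x_i$, and a set $\beta_i$ of literals.
\begin{enumerate}
\item $e_i$ is an atom, answered false. Let $x_i=e_i$ and $\beta_i=\{\nf x_i\}$.
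\item $e_i$ is an atom, answered true. Let $x_i=e_i$, and let $\beta_i$ give the values on its block.
\item $e_i$ is a rule with a false body literal. Let $x_i$ be the atom of that literal, and let $\beta_i$ give
the values on its block.
\item $e_i$ is a rule whose body literals are all true. Then it has a true head $x_i$. Let $\beta_i=\{x_i\}$, and
add to the program a new constraint $\la\bar\ell$ for each body literal $\ell$ of $e_i$. The set $A_i$ satisfies
these constraints, because it violates $e_i$.
\end{enumerate}
Phases of types 2 and 3 are \emph{downward}, the others \emph{upward}. Condition on $\beta_i$ and propagate, to
obtain $\Pi_{i+1}$. Let $Z_i$ be the set of atoms removed in the phase. The sets $Z_i$ are pairwise disjoint, and
by Step~1,
\begin{enumerate}
\item[(h)] every $z\in Z_i$ satisfies $z\Rightarrow^*y$ for some atom $y$ of $\beta_i$.
\end{enumerate}
By (a)--(d), a phase costs at most $u+u^{d+1}+du\leq3u^{d+1}$ rounds. Since
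$6(d+1)^2=3(2d(d+2)+2)$, there are enough rounds for the initial propagation and $2d(d+2)+1$ phases, and all
programs obtained are $0$-consistent.

We must restore \eqref{eq:inv}. Suppose that some $A'$ had all its defects in $\Pi_{i+1}$ within $E_i$. Extend
it by the true atoms of $Z_i$. The extension satisfies any new constraints, since these are not in $E_i$. Every
true atom of $Z_i$ is supported in it: a block atom by the rule given in the answer, a propagated atom by the
rule that became a fact, and the root in type 4 by $e_i$, thanks to the new constraints. By (g), this
contradicts \eqref{eq:inv} for $\Pi_i$.

So we can add the defects of $A_i\setminus Z_i$ in $\Pi_{i+1}$ to $E_i$ one at a time, as in Step~2. This yields
$E_{i+1}$, $e_{i+1}$ and $A_{i+1}$, where $e_{i+1}\notin E_i$ is a defect of $A_i\setminus Z_i$. Moreover
$e_{i+1}\neq e_i$, since $e_i$ is removed in phase $i$. Thus \emph{$e_{i+1}$ was not a defect of $A_i$ before
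conditioning}.

\medskip\noindent\emph{Step 4: Consecutive phases.}
We claim that there is an atom $z_i\in Z_i$ for which one of the following holds.
\begin{enumerate}
\item[(A)] $e_{i+1}$ is an atom, and it heads a rule of $\Pi$ with a body literal over $z_i$ that is false under
$\gamma$.
\item[(B)] $e_{i+1}$ is the remainder of a rule of $\Pi$ with a body literal over $z_i$ that is true under
$\gamma$.
\item[(C)] $e_{i+1}$ is a constraint, the remainder of a rule of $\Pi$ whose head $z_i$ is false under $\gamma$.
Moreover, phase $i$ is downward and $z_i$ lies in its block.
\end{enumerate}
If $e_{i+1}$ is an atom, then it was supported in $A_i$, and its supporting rule has been dropped. This gives
(A).

If $e_{i+1}$ is a rule, it has lost a literal in phase $i$. It is not empty, by $0$-consistency, so it is none of
the added one-literal constraints. If it lost a body literal, (B) holds. Otherwise its body is true in $A_i$, and
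it lost its head $z_i$, which is false under $\gamma$. The atom $z_i$ was not made false by propagation, since
this rule survived. Nor is it the root of a phase of type 1, since it is supported in $A_i$, or of type 4, since
it is false. So (C) holds.

Fix one such case for each $i$. Together with the type of phase $i+1$, this leaves five possibilities.
\begin{itemize}
\item In case (A) with type 1, and in case (B) with type 4, we have $x_{i+1}\Rightarrow z_i$.
\item In case (C), the type is 3, and $z_i\Rightarrow x_{i+1}$.
\item In case (A) with type 2, and in case (B) with type 3, we call phase $i+1$ a \emph{link}.
\end{itemize}
Divide the phases into \emph{epochs}, starting a new epoch at phase 1 and at every link. A downward phase that
does not start an epoch arises from (C), so it follows a downward phase. Hence the downward phases of an epoch
precede its upward ones. Within an epoch, consecutive downward phases satisfy
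$x_i\Rightarrow^*z_i\Rightarrow x_{i+1}$. By (h), consecutive upward phases satisfy
$x_{i+1}\Rightarrow z_i\Rightarrow^*x_i$. By (e), an epoch therefore has at most $d$ phases of each kind.

It follows that there are at least $d+3$ epochs. Discard the first and the last. At least $d+1$ remain, each
starting with a link and followed by a link.

\medskip\noindent\emph{Step 5: The path.}
Consider one of these epochs, with phases $s,\dots,t$, and let $p$ be its last downward phase. By Step~4 and (h),
$z_t\Rightarrow^*z_p\Rightarrow^*y$ for some $y$ in the block of phase $p$. Also
$x_s\Rightarrow^*x_p\Rightarrow^*y$. Fix a $\Rightarrow$-successor in the block for each atom of the block.
Following successors from $y$ leads to a cycle. Let $q$ be an atom on it. By (f), $q$ is a choice, and
\begin{equation}\label{eq:ends}
x_s\Rightarrow^*q\qquad\text{and}\qquad z_t\Rightarrow^*q.
\end{equation}

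If phase $s$ has type 2, we can ensure that $q\neq x_s$. This is automatic if $p>s$. If $p=s$, consider the rule
given for $x_s$ in the block. Its body is true under $\gamma$ and false in $A_s$, since $x_s$ is a defect of
$A_s$. As $x_s$ is true in both, the body has a literal over another atom. Take that atom as the successor of
$x_s$. The cycle then contains an atom $q\neq x_s$.

Let $q'$ be the choice obtained in the same way from the next epoch, which starts with phase $t+1$. If this phase
has type 3, then by (B) and deleting, $G$ contains $\la\ell,\ell'$ with $\ell$ over $z_t$ true and $\ell'$ over
$x_{t+1}$ false. By (e) and \eqref{eq:ends}, we may take $\ell$ over $q$ and $\ell'$ over $q'$. This is an edge
from $(q,\gamma(q))$ to $(q',\gamma(q'))$.

If the phase has type 2, let $g=x_{t+1}$. By (A), (e) and \eqref{eq:ends}, $G$ contains $g\la\ell$ with $\ell$
over $q$ false. Since $g$ is true, $g\Rightarrow^*q'$ and $g\neq q'$, it also contains $g\la\ell'$ with $\ell'$
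over $q'$ true. This is a path from $(q,\gamma(q))$ through $(g,*)$ to $(q',\gamma(q'))$.

Different epochs remove different atoms, and the junction of an epoch differs from its choice. So we have a simple
path in the chain graph of length at least $d+1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ht}]
Computability and the absence of hidden predicates follow from the construction and Prop.~\ref{prop:decide}. Since
$P^0$ has no hidden atoms, $\SP(P_D,V)=\HT(P^0_D)\cap\SP(P^1_D,V)$. So we may assume $P=P^1$. By
\eqref{eq:rel}, Prop.~\ref{prop:supported} and Thm.~\ref{thm:game}, for every ground $L$ over $D$,
\begin{equation}\label{eq:cons}
Y\models\Cons_k(L)\quad\text{iff}\quad\text{some $A\in\Rel^Y$ satisfies $L$.}
\end{equation}
In particular, the constraint in item 2 of Def.~\ref{def:op} holds in $Y$ iff $\Rel^Y\neq\emptyset$.

Let $X\subseteq Y$ and $A\in\Rel^Y$. Say that a ground rule is \emph{open} if its visible part survives in the
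reduct with respect to $Y$ and is violated there by $X$. Let $J$ be the set of open rules of $P_D$ whose negated
hidden literals are true in $A$. Then $X\in R^{Y,A}$ iff
\[\{H^h(r)\la B^+(r)\cap\Hid:r\in J\}\]
has a model inside $A$. A resolvent on a hidden atom collects the visible parts and the negated literals of its
premises. So, by Lemma~\ref{lem:short}, $X\notin R^{Y,A}$ iff $A$ satisfies $\Viol(r)$ for some open
$r\in\Der(\Hid)_D$.

By \eqref{eq:cons}, $X$ therefore satisfies the reduct of the rules in item 3 iff $X\in R^{Y,A}$ for all
$A\in\Rel^Y$. This always holds for $X=Y$, so $Y$ satisfies those rules classically. The HT-models are thus as
stated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sp}]
The first two items follow from Thm.~\ref{thm:ht} and Fact~\ref{fact:sp}. For the third, tameness and the rules
in items 2 and 3 of Def.~\ref{def:op} depend only on $P^1$ and $V$.
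\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wild}]
\emph{Step 1: Hidden rules that detect a path.}
One of the two graphs has arbitrarily long simple paths. Take a segment $v_0,\dots,v_p$ with data
$K,\bar a,\bar c,\bar b$ from Lemma~\ref{lem:segment}. We define finite subsets
$\pr{Link}(\bar a,\bar c,\bar b)$, $\pr{Start}(\bar a)$ and $\pr{Stop}(\bar a)$ of $G$.

In the case of the chain graph, call a vertex $(q,v)$ \emph{on} if $q$ has value $v$. The set $\pr{Link}$ contains
the self-cycle of $q$ for each vertex $(q,v)$ of the segment, one rule witnessing each edge, and $\la\nf g$ for
each junction $(g,*)$. Its answer sets correspond to the assignments in which, whenever a choice vertex is on, so
is the next. The set $\pr{Start}$ contains the self-cycle for $v_0$ and a one-literal constraint forcing $v_0$ to
be on. The set $\pr{Stop}$ is the same, but forces $v_0$ to be off.

In the case of the dependency graph, $\pr{Link}$ contains one rule $v_{i+1}\la\ell_i$ for each edge. By joining
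two copies of the segment with their rules, we may assume that an even number of the $\ell_i$ are singly negated.
Then $v_p$ receives the value of $v_0$. Let $\pr{Start}=\{v_0\la\}$ and $\pr{Stop}=\{\la v_0\}$.

Now take a disjoint union of directed paths and of directed cycles with at least three edges. Label its nodes by
tuples of length $|\bar a|$ and its edges by tuples of length $|\bar c|$, all constants being distinct and outside
$K$. Place a copy of $\pr{Link}$ on each edge, of $\pr{Start}$ on the first nodes of some paths, and of $\pr{Stop}$
on the last nodes of some paths. By Lemma~\ref{lem:segment}, two copies share no atom other than the copy of $v_0$
at a common node. We claim:
\begin{equation}\label{eq:wire}
\text{the union has an answer set iff no path carries both $\pr{Start}$ and $\pr{Stop}$.}
\end{equation}
A path with both is inconsistent in either case. For the converse in the chain case, turn all choices on in
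components with $\pr{Start}$, and off in the others. In the dependency case, the copies of $v_0$ on a path are true
exactly when it carries $\pr{Start}$. On a cycle, making them false determines a supported model. This model is
empty if all literals are positive. Otherwise there is no positive cycle, and then supported models are answer sets
\citep{EL03}.

\medskip\noindent\emph{Step 2: A program for each Turing machine.}
Let $\TM$ be a deterministic machine, run on an empty one-way infinite tape. We may assume that if it halts, it
does so on the first cell and after at least one step. A \emph{symbol} is a tape letter, possibly paired with a
state. We use visible predicates $\pr{edge}(\bar x,\bar z,\bar y)$, $\pr{first}(\bar x)$, $\pr{last}(\bar x)$, and
$\pr{cell}_\sigma(\bar x,\bar y)$ for each symbol $\sigma$. The outer tuples of $\pr{edge}$-atoms are called
\emph{nodes}, and such an atom is an edge from $\bar x$ to $\bar y$. Let $Q_\TM$ be a set of safe constraints
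expressing the following.
\begin{enumerate}
\item The arguments of each $\pr{edge}$-, $\pr{first}$- or $\pr{last}$-atom are distinct and outside $K$.
\item Two different such atoms share constants only in these ways: two edges share exactly one node, which is the
target of one and the source of the other; a $\pr{first}$-tuple is the source of an edge; a $\pr{last}$-tuple is
the target of an edge.
\item For any nodes $\bar x,\bar y$, exactly one atom $\pr{cell}_\sigma(\bar x,\bar y)$ holds. We call $\sigma$ the
symbol in row $\bar x$ and column $\bar y$.
\item In a $\pr{first}$ row, a $\pr{first}$ column holds a blank with the initial state, and a column with a
predecessor holds a blank.
\item If there is an edge from $\bar x$ to $\bar x'$, then row $\bar x$ contains no halting state. The symbol at
$(\bar x',\bar y)$ is the one that $\TM$ computes from the symbols of row $\bar x$ at $\bar y$, its predecessor and
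its successor. Here a $\pr{first}$ column is the left end of the tape, and a $\pr{last}$ column has a blank to its
right. Other columns that lack a neighbour are not constrained by this computation.
\item The symbol in a $\pr{last}$ row and a $\pr{first}$ column has a halting state.
\end{enumerate}
Each condition forbids finitely many patterns of atoms and equalities, so $Q_\TM$ can be computed from $\TM$. Call a
path from a $\pr{first}$ node to a $\pr{last}$ node \emph{complete}. If a model of $Q_\TM$ has a complete path with
$t$ edges, then induction on its rows shows that $\TM$ halts after exactly $t$ steps.

Let $P_\TM$ consist of $Q_\TM$ and the rules of $\pr{Link}(\bar x,\bar z,\bar y)$, $\pr{Start}(\bar x)$ and
$\pr{Stop}(\bar x)$. To the bodies of the latter we add $\pr{edge}(\bar x,\bar z,\bar y)$, $\pr{first}(\bar x)$ and
$\pr{last}(\bar x)$, respectively, and comparisons stating that the variables are distinct and outside $K$. Since
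$G$ is invariant under renaming, $\tuple{P_\TM,V}\in\mathcal{K}(P,V)$. By conditions 1 and 2, \eqref{eq:rel} and
\eqref{eq:wire},
\begin{equation}\label{eq:good}
\Rel^Y\neq\emptyset\quad\text{iff}\quad Y\models Q_\TM\text{ and $Y$ has no complete path.}
\end{equation}

No visible atom occurs in a head of $P_\TM$. So $R^{Y,A}$ contains all subsets of $Y$ for each $A\in\Rel^Y$, and
$\Omega$ holds on no domain. By Fact~\ref{fact:sp}, any set of constraints with constants in $K$ whose models are
the $Y$ in \eqref{eq:good} is a persistent result. If $\TM$ does not halt, $Q_\TM$ is such a set. If it halts after
$t$ steps, we add
\[\la\pr{first}(\bar x_0),\pr{edge}(\bar x_0,\bar z_0,\bar x_1),\dots,
\pr{edge}(\bar x_{t-1},\bar z_{t-1},\bar x_t),\pr{last}(\bar x_t).\]
Hence every $\tuple{P_\TM,V}$ has an ordinary program as a persistent result.

\medskip\noindent\emph{Step 3: Every result bounds the halting time.}
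Let a sentence $\varphi$ of quantifier rank $\rho$ be a persistent result. Take the facts $Y$ as context. Then $Y$
is an answer set of $\varphi_D\cup Y$ iff $Y\models\varphi$ classically, and it belongs to
$\AS((P_\TM)_D\cup Y)_{\parallel V}$ iff $\Rel^Y\neq\emptyset$. So $\varphi$ defines the property
\eqref{eq:good}.

Suppose that $\TM$ halts after $t\geq2^{\rho+1}$ steps. Let $D$ consist of $K$ and the constants of two disjoint
labelled paths with $t$ edges each. Give \emph{level} $i$ to the constants of node $i$ of either path, for
$0\leq i\leq t$, and to those labelling the edge that leaves it. We define $Y$ and $Y'$. In both, $\pr{edge}$
describes the two paths, and $\pr{first}$ holds at the beginning of path one. A row of level $i$ and a column of
level $j$ hold the symbol of cell $j$ at time $i$. In $Y$, $\pr{last}$ holds at the end of path one, and in $Y'$ at
the end of path two. Both satisfy $Q_\TM$, and only $Y$ has a complete path. So $\varphi$ distinguishes them.

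For $0\leq j<t$, let $\pi_j$ exchange corresponding constants of the two paths on all levels above $j$, and fix all
other constants. An atom without constants of level $j$ belongs to $Y$ iff its image under $\pi_j$ belongs to $Y'$.
In the $\rho$-round Ehrenfeucht--Fra\"iss\'e game on $Y$ and $Y'$, Duplicator maintains an interval $I$ of levels on
which no element has been played, initially $\{0,\dots,t-1\}$. If Spoiler plays on a level in $I$, she replaces $I$
by the larger of the two remaining parts. She then answers by $\pi_j$, for any $j\in I$. These maps agree on all
played elements. Each round at most halves $|I|+1$, so $I$ stays non-empty and she wins. Hence no sentence of rank
$\rho$ distinguishes $Y$ from $Y'$, a contradiction.

Thus $\TM$ halts within $2^{\rho+1}$ steps if it halts at all. An algorithm as in the first item of the theorem would
therefore decide the halting problem.

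\medskip\noindent\emph{Step 4: Existence of a result.}
Replace condition 6 by the condition that no row contains a halting state. Complete paths with $t$ edges now occur in
models exactly when $\TM$ does not halt within $t$ steps. If $\TM$ halts, finitely many constraints as in Step~2 give a
persistent result. If it does not, the interpretations of Step~3 exist for all $t$, so there is no persistent result.
This proves the second item.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The equivalence in the first item follows from Thms.~\ref{thm:sp} and~\ref{thm:wild}. If
$S(P',V)\subseteq G(P,V)$, then $G(P',V)\subseteq G(P,V)$. So the tame instances form a hereditary class.

For the second item, take a tame instance, and suppose that $N_D[Y]$ has two supported models $A\neq A'$. Every atom
$a$ on which they differ has a rule whose body is true in the model containing $a$ and false in the other. So this body
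has a literal, over an atom on which they differ, that has the same value as $a$ in $A$. Following these literals leads
to a cycle, and hence to a choice, as in (f) above. If there are no choices, Prop.~\ref{prop:supported} thus gives
$|\Rel^Y|\leq1$ for all $D$ and $Y$. Then $\Omega$ never holds, and $\fgt(P,V)$ is a persistent result.

Conversely, if some member is not tame, Step~4 of the previous proof gives a member without a persistent result. If some
member has a choice $q$, then the class contains the instance with program
$\{q\la\nf\nf q;\ a\la q;\ b\la\nf q\}$, for visible atoms $a,b$. As observed by \citet{GKLW17}, it satisfies $\Omega$:
for $Y=\{a,b\}$, the sets $R^{Y,A}$ are $\{\{a\},Y\}$ and $\{\{b\},Y\}$.
\end{proof}

\begin{lemma}\label{lem:short}
Let $\tuple{P,V}$ be tame, with $d,w,m$ as in Sec.~\ref{sec:op}. Let $J\subseteq P^1_D$, and let $W$ and $M$ be sets of
hidden atoms. The program $\{H^h(r)\la B^+(r)\cap W:r\in J\}$ has no model inside $M$ iff a rule with no head atom in $M$
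and no positive body atom in $W$ is derivable from at most $m$ rules of $J$ by resolution on atoms of $W$.
\end{lemma}

\begin{proof}
The direction from right to left is the soundness of resolution. For the other, consider the rules
$H^h(r)\cap M\la B^+(r)\cap W$, for $r\in J$, as classical clauses. They belong to $G$. They are unsatisfiable, since
intersecting a model with $M$ would give a model of the program inside $M$. Let $F$ be a minimal unsatisfiable subset. It
suffices to show $|F|\leq m$. Indeed, $F$ has a resolution refutation, and the same steps applied to the original rules
yield the desired rule.

Call a sequence $\lambda_1,\dots,\lambda_t$ of classical literals over distinct atoms \emph{connected} if, for each $i<t$,
some clause contains both $\neg\lambda_i$ and $\lambda_{i+1}$. By deleting, consecutive literals give the following rules
of $G$:
\[
\begin{array}{c|cccc}
\lambda_i,\lambda_{i+1}&a,b&\neg a,\neg b&a,\neg b&\neg a,b\\\hline
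\text{rule}&b\la a&a\la b&\la a,b&a\vee b\la
\end{array}
\]
So a run of literals of the same sign has length at most $d$. At a change from $\neg a$ to $b$, shifting gives $a\la\nf b$
and $b\la\nf a$, and unfolding shows that $b$ is a choice. Between two consecutive such changes, the sequence reads
$b=b_1,\dots,b_s,\neg a_1,\dots,\neg a_r,b'$. Unfolding $\la b_s,a_1$ along the two runs, and then with $a_r\la\nf b'$,
gives $\la b,\nf b'$. This is an edge from $(b,1)$ to $(b',1)$ in the chain graph. Hence there are at most $d$ such changes
and at most $2d+2$ runs, so $t\leq2d(d+1)$.

It remains to prove the following by induction on $t$. Let $F$ be minimally unsatisfiable, with at most $w$ literals per
clause, and let $c\in F$. If all connected sequences that start with a literal of $c$ have length at most $t$, then
$|F|\leq(w+1)^t$.

If $t=0$, then $c$ is empty and $F=\{c\}$. Otherwise, for each $\lambda\in c$, simplify $F$ by making $\lambda$ true, and
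take a minimal unsatisfiable subset $F_\lambda$. It has a clause $c_\lambda$ from which $\neg\lambda$ was removed, since
otherwise $F_\lambda\subseteq F\setminus\{c\}$. Prefixing $\lambda$ to a connected sequence of $F_\lambda$ that starts in
$c_\lambda$ gives a connected sequence of $F$. So $|F_\lambda|\leq(w+1)^{t-1}$. The clause $c$ and one original of each
clause in the sets $F_\lambda$ are jointly unsatisfiable. By minimality, $|F|\leq1+w(w+1)^{t-1}\leq(w+1)^t$.
\end{proof}

\begin{lemma}\label{lem:weight}
Given an instance, it is decidable whether a rule with at most two literals belongs to its closure $G$.
\end{lemma}

\begin{proof}
Give weight $1$ to head atoms and positive body atoms, and weight $2$ to negated literals. Call a rule \emph{light} if its
total weight is at most $4$. A \emph{subrule} is a rule obtained by deleting zero or more literals. Start from the light
subrules of the skeleton and the rules with at most one literal. Repeatedly apply a step of Def.~\ref{def:closure} to the
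rules obtained so far, and add the light subrules of its conclusion. Up to renaming, there are finitely many light rules and
finitely many steps among them. So this saturation terminates, with a set $G'\subseteq G$.

We show by induction on derivations that every light subrule $s$ of a rule in $G$ belongs to $G'$. The side conditions
$b\la\ell$ and $b\la b$ are light, so they lie in $G'$ by induction. We may assume that $s$ is not a subrule of a premise of
the last step.
\begin{itemize}
\item If the step shifts $b$, then $s$ contains $\nf b$. Move $b$ back to the head, and restore a second head atom if the head
of $s$ is empty. This gives a light subrule of the premise.
\item If the step unfolds, then $s$ contains the new literal. Replace it by the old one, whose weight is no larger. This gives
a light subrule of the premise.
\item If the step resolves on $b$, divide the literals of $s$ between the two premises from which they come. Both parts are
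non-empty, so both remain light when $b$ is restored to them.
\end{itemize}
In each case, the same step applied to these light rules yields a rule that has $s$ as a subrule. Since rules with at most two
literals are light, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:segment}
Given an instance, one can compute $n$ such that, if either graph of Def.~\ref{def:tame} has a simple path of length $n$, then
that graph has a \emph{segment}. This is a path $v_0,\dots,v_p$ with $p\geq1$, over a finite set $K\supseteq C$ and disjoint
tuples $\bar a,\bar c,\bar b$ of distinct constants outside $K$, such that:
\begin{enumerate}
\item $v_0$ is not a junction, its constants outside $K$ are exactly $\bar a$, and $v_p$ results from $v_0$ by replacing $\bar a$
with $\bar b$;
\item every atom of the path has a constant outside $K$;
\item for disjoint tuples $\bar a_0,\bar c_0,\bar a_1,\bar c_1,\dots$ of distinct constants outside $K$, the copies of the path on
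$(\bar a_i,\bar c_i,\bar a_{i+1})$ concatenate to a simple path.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_n$ be a simple path. The \emph{colour} of position $i$ is the following pair, taken up to renaming: the vertex
$y_i$, and the set of atoms at earlier positions whose constants all occur in $y_i$ or $C$. Colour a pair $i<j$ by the colours of
$i$ and $j$ and by the equalities between arguments of $y_i$ and arguments of $y_j$. The number of colours has a computable bound.

Let $\alpha$ be the largest arity in $V$, and let $\mu$ be the number of hidden atoms over $|C|+\alpha$ constants. Junctions are
never adjacent. So, by Ramsey's theorem, we can compute $n$ such that there is a set $I$ of $\mu+3$ positions, none of them a
junction, all of whose pairs have the same colour.

Suppose that argument $s$ of $y_i$ equals argument $s'$ of $y_j$ for some, and hence all, $i<j$ in $I$. Comparing three positions
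shows that arguments $s$ and $s'$ are both constant on $I$. Let $K$ consist of $C$ and the values of the arguments that are constant
on $I$. Then vertices at different positions of $I$ share no constant outside $K$, and they agree up to a renaming that fixes $K$.

At most $\mu$ atoms of the path lie entirely over $K$. So there are consecutive $i<j$ in $I$ such that no position in $[i,j)$ holds
such an atom. Take $y_i,\dots,y_j$ as the segment. Let $\bar a$ and $\bar b$ list the constants of $y_i$ and $y_j$ outside $K$, in
corresponding order, and let $\bar c$ list its remaining constants outside $K$. Items 1 and 2 hold.

For item 3, omit the last vertex of each copy, since it is the first vertex of the next. The atoms within one copy are distinct.
Copies that are not adjacent share only constants of $K$, and hence no atom. An atom common to two adjacent copies has the form
$g(\bar a_l)$, where $\bar a_l$ is their common tuple and all other constants lie in $K$. Then both $g(\bar b)$ and $g(\bar a)$ occur
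at positions in $[i,j)$ of the original path. Since $g(\bar b)$ occurs before $j$, and $i$ and $j$ have the same colour, $g(\bar a)$
also occurs before $i$. This contradicts the simplicity of the path.
\end{proof}

\end{document}
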